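# Generalization in DNF and decision lists: How many terms can matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea, Bartlett, Lee and Mason measured the complexity of a DNF formula by the fraction of examples that each term is the first to cover. We ask how evenly these fractions can be spread when each term has at most $d$ literals. We answer with a sharp Kraft-type inequality, valid for every distribution on $\{0,1\}^n$ once each attribute is flipped independently with probability $p\le 1/2$.

For these distributions, size does not matter at all. With high probability, every DNF formula or decision list of width $d$ that is consistent with $m$ examples has error $O\big(d^{3/2}\binom kd\ln n/m\big)$, for an explicit $k\le 1+p^{-1}\ln(m/\ln n)$. For large $n$ this is optimal up to the factor $d^{3/2}$. The bound holds once $m\ge\beta^d\ln n$, where $\beta=p^{-1}(1-p)^{-(1-p)/p}$. This base is exact: with $\beta^{(1-\epsilon)d}$ examples, a consistent formula can have error tending to one. We also treat inconsistent formulae, and find the limiting error curve for decision lists under the uniform distribution.

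## 1 INTRODUCTION

A DNF formula or decision list [10] has *width* $d$ if each of its terms has at most $d$ literals. For fixed $d$ and $n$ attributes, distribution-free learning of these classes needs order $n^d$ examples [3].

Golea *et al.* [4] proposed that only the terms doing most of the work should count. They order the $N$ terms of a formula and record the fraction $P_i$ of positive examples first covered by term $i$. Their effective number of terms equals $1+N(1-\sum_iP_i^2)$. This remains proportional to $N$ unless one term covers nearly everything, and their error bound also contains a sum over all $N$ terms.

That analysis takes the vector $P$ as given. We ask which vectors can occur. To see why there might be a constraint, consider $x_1\vee\dots\vee x_N$, and suppose that each attribute is flipped with probability $p$. Whatever the distribution was before the flips, $x_i$ is the first true literal with probability at most $(1-p)^{i-1}$. A sample of size $m$ therefore uses only about $p^{-1}\ln m$ terms. Wider terms can overlap in complicated ways, but we show that the same principle holds. The class generalizes as if there were only about $p^{-1}\ln m$ attributes, at a cost of a factor $\ln n$.

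The closest earlier work concerns sparsification under the uniform distribution. Gopalan, Meka and Reingold [5] sandwich a width $d$ DNF, to within $\epsilon$, between formulae with $(d\log(1/\epsilon))^{O(d)}$ terms. It follows that $d^{O(d)}\ln n$ examples give every consistent formula a small constant error. Lovett, Wu and Zhang [7], improving on [8], approximate a width $d$ list by $(2+d^{-1}\log(1/\epsilon))^{O(d)}$ of its rules, and they too study the probabilities $P_i$. Such an approximation does not by itself control a large list fitted to the sample. Our bounds control all lists simultaneously, allow an arbitrary distribution before the noise, and have the correct constant in the exponent.

Section 2 bounds the error of arbitrarily long lists in terms of an effective size. Section 3 proves the inequality for $P$ that determines this size. Section 4 gives the resulting upper and lower bounds, and Section 5 refines them for uniform examples.

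## 2 GENERALIZATION ERROR IN TERMS OF EFFECTIVE SIZE

Let $X=\{0,1\}^n$ with $n\ge2$, and let $\mathcal D$ be a distribution on $X\times\{-1,1\}$. The sample $S$ consists of $m$ independent examples from $\mathcal D$. We write $\mathbf P_{\mathcal D}$ and $\mathbf P_S$ for true and empirical probability, and $\mathcal D(A)$ for $\mathbf P_{\mathcal D}[x\in A]$.

Let $\mathcal U$ be a class of subsets of $X$, called tests, with $X\in\mathcal U$. A *list* is a sequence of tests $t_1,\dots,t_N=X$, each carrying a label. It gives $x$ the label of the first test containing $x$. Its *cells* and their probabilities are
$$A_i=t_i\setminus(t_1\cup\dots\cup t_{i-1}),\qquad P_i=\mathcal D(A_i).$$
For $M\ge1$, define the *effective size at resolution $M$* by
$$N_{\mathcal D}(M)=\max_{\text{lists}}\ \sum_i\min(1,MP_i).$$
A cell of probability at least $1/M$ counts fully, and smaller cells count in proportion. Clearly $1\le N_{\mathcal D}(M)\le M$, and $N_{\mathcal D}(M)/M$ is nonincreasing and tends to zero.

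Put $\Lambda=\ln(2|\mathcal U|+1)$. From Section 3 onward, $\mathcal U$ is the class of terms with at most $d$ literals, where $d\ge1$. Then $|\mathcal U|\le(2n+1)^d$, so $\Lambda\le4d\ln n$. The lists include all DNF and CNF formulae of width $d$, and all decision trees of rank $d$ [2].

The first lemma shows that every list is determined, outside a small known set, by a few of its rules. Its proof uses the fingerprint idea of the container method [6, 1, 13].

**Lemma 1** *Let $K=N_{\mathcal D}(M)$. There are at most $e^{K\Lambda}$ pairs $(Z,g)$, with $\mathcal D(Z)\le K/M$ and $g:X\setminus Z\to\{-1,1\}$, such that every list agrees with $g$ on $X\setminus Z$ for one of these pairs.*

**Proof:** Scan a list $f$ in order. Keep a test $t$, with its label, if $\mathcal D(t\setminus W)>1/M$, where $W$ is the union of the tests kept so far. Let $s_1,\dots,s_\kappa$ be the kept tests, and put $W_j=s_1\cup\dots\cup s_j$ and $W_0=\emptyset$. The list $s_1,\dots,s_\kappa,X$ has $\kappa$ cells of probability above $1/M$, so $\kappa\le K$. Hence at most $e^{K\Lambda}$ labelled sequences can arise.

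From the kept sequence alone, define
$$\mathcal L_j=\{t\in\mathcal U:\mathcal D(t\setminus W_j)\le1/M\},\qquad Z=\bigcup_{j=0}^{\kappa}\ \bigcup_{t\in\mathcal L_j}(t\setminus W_j).$$
Let $t$ be the first test of $f$ containing $x$. If $t$ was discarded when $j$ tests had been kept, then $t\in\mathcal L_j$ and $x\notin W_j$, so $x\in Z$. Thus, outside $Z$, the value $f(x)$ is the label of the first kept test containing $x$. Call this label $g(x)$.

To bound $\mathcal D(Z)$, form the list
$$\mathcal L_0,\ s_1,\ \mathcal L_1,\ \dots,\ s_\kappa,\ \mathcal L_\kappa,\ X,$$
with each block $\mathcal L_j$ in any order. The cell of a test $t$ in block $\mathcal L_j$ lies in $t\setminus W_j$, so it has probability at most $1/M$. A point of $t\setminus W_j$ is caught no later than block $\mathcal L_j$, and not by $s_1,\dots,s_j$. So $Z$ is covered by cells of probability at most $1/M$. These have total probability at most $K/M$. ∎

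**Theorem 2** *Fix $M\ge1$ and $\delta\in(0,1)$, and let $K=N_{\mathcal D}(M)$. With probability at least $1-\delta$, every list $f$ consistent with $S$ satisfies*
$$\mathbf P_{\mathcal D}[f(x)\ne y]\le\frac KM+\frac{K\Lambda+\ln(1/\delta)}m .$$

**Proof:** For each pair in Lemma 1, consider the event $\{x\notin Z,\ g(x)\ne y\}$. An event of probability above $\eta$ is missed by $S$ with probability at most $e^{-\eta m}$. Take $\eta=(K\Lambda+\ln(1/\delta))/m$ and apply the union bound. If $f$ is consistent, then $S$ misses the event for its pair, so the error of $f$ is at most $\mathcal D(Z)+\eta$. ∎

A small effective size is also necessary for uniform convergence. Suppose the labels are independent fair coins. Take a list attaining $N_{\mathcal D}(m)$, and label each cell by its majority in $S$. Every occupied cell contributes at least $1/(2m)$, in expectation, to the gap between true and training error. Cell $i$ is occupied with probability at least $(1-1/e)\min(1,mP_i)$. The expected gap is therefore at least $N_{\mathcal D}(m)/(4m)$.

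## 3 A KRAFT INEQUALITY FOR OVERLAPPING TERMS

Let $0<p\le1/2$ and $q=1-p$. Call $\mathcal D$ *$p$-noisy* if $x$ is distributed as an arbitrary random vector $z\in X$ with each bit flipped independently with probability $p$. Nothing is assumed about the labels, and training and test examples both come from $\mathcal D$. Every mixture of product distributions with marginals in $[p,q]$ is $p$-noisy. The case $p=1/2$ is the uniform distribution.

Write $\mu_z$ for the law of $x$ given $z$. Under $\mu_0$, the bits are independent and equal 1 with probability $p$. Define
$$\lambda_\theta=\frac{1-q^\theta}{p^\theta},\qquad \beta=p^{-1}q^{-q/p}.$$
For $0<\theta\le1$ we have $\lambda_\theta\le\lambda_1=1$. The derivative of $\ln\lambda_\theta$ at $\theta=1$ is $\ln\beta$.

**Theorem 3** *Let $\mathcal D$ be $p$-noisy. For every list whose $i$th term has $d_i$ literals, and every $0<\theta\le1$,*
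$$\sum_i\lambda_\theta^{\,d_i}P_i^{\,\theta}\le1 .$$
*Consequently, $\sum_iP_i\ln(1/P_i)\le\bar d\,\ln\beta$, where $\bar d=\sum_iP_id_i$.*

Under the uniform distribution, the leaf distribution of a decision tree has entropy $\bar d$ bits. Since $\beta=4$ in that case, allowing the terms to overlap can at most double the entropy.

The proof uses random restrictions. Give each literal $l$ a rate $r_l\ge0$, with $r_l+r_{\bar l}\le1$. Independently for each variable, make $l$ true with probability $r_l$, make $\bar l$ true with probability $r_{\bar l}$, and otherwise leave the variable free. Let $\rho$ be the resulting subcube. The following lemma, proved by a standard induction, takes the place of the hypercontractive estimate in [7].

**Lemma 4** *Let $0<\theta\le1$, and let $\mu$ have full support. Suppose that for every $j$ and each literal $l$ on $x_j$, we always have $\mu(l\mid x_1,\dots,x_{j-1})^\theta\le1-r_{\bar l}$. Then $\rho$ meets each set $A$ with probability at least $\mu(A)^\theta$.*

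**Proof:** We use induction on the number of variables, the case of none being trivial. Let $s=\mu(x_1=1)$ and $\alpha_b=\mu(A\mid x_1=b)^\theta$. By symmetry, assume $\alpha_1\ge\alpha_0$.

With probability at least $s^\theta$, the subcube $\rho$ permits $x_1=1$. It then meets $A$ with conditional probability at least $\alpha_1$. Otherwise it does so with conditional probability at least $\alpha_0$. The total is at least
$$\alpha_0+s^\theta(\alpha_1-\alpha_0)\ \ge\ \big(s\alpha_1^{1/\theta}+(1-s)\alpha_0^{1/\theta}\big)^\theta=\mu(A)^\theta .$$
Here we applied the triangle inequality in $L^{1/\theta}$ to $\alpha_0(1,1)+(\alpha_1-\alpha_0)(1,0)$. ∎

**Proof of Theorem 3:** Ignore indices with $A_i=\emptyset$. Let $B_i$ be the projection of $A_i$ onto the variables outside $t_i$. Let $\pi_i$ be the probability that the corresponding projection of $\rho$ meets $B_i$.

The events "$\rho\subseteq t_i$ and $\rho$ meets $A_i$" are disjoint, because a subcube inside $t_i$ misses every later cell. (This observation underlies the encoding in [7]; see also Rossman [11].) By independence,
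$$\sum_i\pi_i\prod_{l\in t_i}r_l\le1. \tag{1}$$
Put $w_i(z)=\mu_z(B_i)$, $\bar w_i=\max_zw_i(z)$ and $u=1-q^\theta$. We apply (1) with two different choices of rates.

First take every rate equal to $u$, which is allowed since $u\le p$. Lemma 4 then applies to every $\mu_z$, so $\pi_i\ge\bar w_i^{\,\theta}$. Thus
$$\sum_iu^{d_i}\,\bar w_i^{\,\theta}\le1. \tag{2}$$

Next fix $z$ and take $r_l=1-(1-\mu_z(l))^\theta$. This is allowed since $r_l+r_{\bar l}=2-p^\theta-q^\theta\le1$. Lemma 4 gives
$$\pi_i\ge w_i(z)^\theta\ge w_i(z)\,\bar w_i^{\,\theta-1}.$$
The function $s\mapsto1-(1-s)^\theta$ is convex and vanishes at 0. Since $\mu_z(l)\ge p$, it follows that $r_l\ge(u/p)\mu_z(l)$. Substitute these bounds in (1), use $\mu_z(A_i)=\mu_z(t_i)w_i(z)$, and average over $z$. This gives
$$\sum_i(u/p)^{d_i}P_i\,\bar w_i^{\,\theta-1}\le1. \tag{3}$$

Now multiply the $i$th summand of (3), raised to the power $\theta$, by that of (2), raised to the power $1-\theta$. The factors $\bar w_i$ cancel, leaving $\lambda_\theta^{d_i}P_i^\theta$. Hölder's inequality proves the first claim.

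The sum equals 1 at $\theta=1$, so its derivative there is nonnegative. This is the second claim. ∎

The constant $\lambda_\theta$ is best possible for every $p$ and $\theta$. Take the distribution $\mu_0$, and list all conjunctions of $d$ unnegated variables in increasing order of their largest index. This list selects the first $d$ ones of $x$. For $d\le j\le n$ it has $\binom{j-1}{d-1}$ cells of probability $p^dq^{j-d}$. These contribute $\sum_j\binom{j-1}{d-1}u^d(1-u)^{j-d}$ to the sum in Theorem 3, and this tends to 1 as $n\to\infty$.

We will use the estimate [9, Chapter 10, Lemma 7]
$$\binom kd\Big(\frac dk\Big)^d\Big(1-\frac dk\Big)^{k-d}\ge\frac1{\sqrt{8d}}\qquad(1\le d<k). \tag{4}$$
Put $M_k=p^{-d}q^{d-k}$. This increases with $k$, and equals $\beta^d$ at $k=d/p$.

**Corollary 5** *For width $d$ and any $p$-noisy $\mathcal D$,*
$$N_{\mathcal D}(M)\le M^\theta\lambda_\theta^{-d}\qquad(0<\theta\le1). \tag{5}$$
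*For integers $k\ge d/p$, we have $N_{\mathcal D}(M_k)\le\sqrt{8d}\binom kd$. If $x\sim\mu_0$ and $n\ge k$, then also $N_{\mathcal D}(M_k)\ge\binom kd$.*

**Proof:** Inequality (5) follows from Theorem 3, since $\min(1,s)\le s^\theta$ and $\lambda_\theta\le1$. As $d/k\le p$, we can choose $\theta\le1$ with $1-q^\theta=d/k$. At $M=M_k$, the right side of (5) is then $(d/k)^{-d}(1-d/k)^{d-k}$, and (4) applies. The list described above has $\binom kd$ cells of probability at least $1/M_k$. ∎

## 4 DNF AND DECISION LISTS WITH NOISY ATTRIBUTES

We begin with consistent classifiers. In the next two theorems, $m\ge\beta^d\ln n$, and $k$ is the least integer with $M_k\ge m/\ln n$. Thus
$$d/p\le k\le1+p^{-1}\ln(m/\ln n).$$
For the uniform distribution, $k=\lceil\log_2(m/\ln n)\rceil$.

**Theorem 6** *Let $\mathcal D$ be $p$-noisy. With probability at least $1-\delta$, every width $d$ DNF formula or decision list $f$ that is consistent with $S$, whatever its size, satisfies*
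$$\mathbf P_{\mathcal D}[f(x)\ne y]\le\frac{15\,d^{3/2}\binom kd\ln n+\ln(1/\delta)}m .$$

**Proof:** Apply Theorem 2 with $M=M_k$. We have $1/M\le\ln n/m$ and $\Lambda\le4d\ln n$, and Corollary 5 gives $K\le\sqrt{8d}\binom kd$. ∎

Independent noise is needed only for the exact value of $k$. Suppose merely that each attribute, given the preceding ones, equals 1 with probability in $[p,q]$. Take all rates equal to $u=1-q^\theta$. Then $\pi_i$ is at least the probability that $\rho$ meets $A_i$, which is at least $P_i^\theta$ by Lemma 4. So (1) gives $\sum_iu^{d_i}P_i^\theta\le1$. The same proofs then yield Theorem 6 for any integer $k\ge d/p$ with $q^{d-k}\ge m/\ln n$.

The next result shows that only the factor $d^{3/2}$ can be improved, even for monotone DNF. In the lower bounds, the first $a$ bits of $x$, for a suitable $a$, are called its *address*. The *weight* of an address $v$ is its number of ones, and $x_v$ is the conjunction of the variables that equal 1 in $v$.

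**Theorem 7** *There is a universal constant $c>0$ with the following property. If $n\ge(3k)^4$, there is a $p$-noisy distribution, labelled by a width $d$ DNF, for which the largest error of a consistent monotone width $d$ DNF has expectation at least $c\binom kd\ln n/m$.*

**Proof:** We find many subcubes that the sample misses, and remove them from the target.

*Parameters.* Let $x\sim\mu_0$ and $b=\lceil k/(8d)\rceil$. Then $pb\ge1/8$, so $q^b\le8/9$. Let $a$ be the least integer with $q^{a+b+1-k}\le pb/72$. Minimality gives $q^{a+b-k}>1/576$, and hence $a\le k+7/p\le8k$. We claim that
$$\binom a{d-1}\ge\frac37\binom{k-1}{d-1}. \tag{6}$$
If $b=1$, then $a\ge k-1$ and this is clear. If $b\ge2$, then $k>8d$ and $b\le k/(4d)$. Also $a\ge k-1-2b$, because $pb/72\le q^{-b}$. The ratio of the two binomial coefficients is therefore at least
$$\prod_{i=1}^{d-1}\Big(1-\frac{2b}{k-i}\Big)\ge1-\frac{2bd}{k-d}\ge\frac37.$$

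An address of weight $d-1$ has probability $\pi=p^{d-1}q^{a-d+1}$. Put $\omega=\pi q^b$. The choice of $a$ gives
$$b/144\le\omega M_k\le b/72,\qquad\text{and so}\qquad m\omega\le(b\ln n)/72. \tag{7}$$
Among the non-address variables, choose $b$ disjoint blocks of size $\lceil\sqrt n\,\rceil$. There is room for them, since $8k+2k\sqrt n\le n$.

*Missed subcubes.* Fix an address $v$ of weight $d-1$. For a set $J$ containing one variable from each block, let $C_{v,J}$ consist of the points with address $v$ that vanish on $J$. This subcube has probability $\omega$. Call $v$ *good* if $S$ misses some $C_{v,J}$.

By Markov's inequality, the number $\nu$ of examples with address $v$ is at most $2m\pi$ with probability at least $1/2$. Condition on such a value of $\nu$, and let $I_J$ indicate that $S$ misses $C_{v,J}$. If $|J\cap J'|=j$, each of the $\nu$ examples misses both subcubes with probability
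$$(1-q^b)^2+q^{2b}(q^{-j}-1)\le(1-q^b)^2+\frac jb\,q^b(1-q^b),$$
by convexity of $j\mapsto q^{-j}$. Using (7), we get
$$\frac{\mathbf E[I_JI_{J'}]}{\mathbf E I_J\,\mathbf E I_{J'}}\le\exp\Big(\frac{\nu jq^b}{b(1-q^b)}\Big)\le\exp(18m\omega j/b)\le n^{j/4}.$$
For independent uniform $J$ and $J'$, the overlap $j$ is binomial with parameters $b$ and $1/\lceil\sqrt n\,\rceil$. So $Y=\sum_JI_J$ satisfies $\mathbf EY^2/(\mathbf EY)^2\le(1+n^{-1/4})^b\le e$. By Cauchy–Schwarz, $Y>0$ with conditional probability at least $1/e$. Thus $v$ is good with probability at least $1/(2e)$.

*The formula.* Label $x$ positive if its address has weight at least $d-1$. Let $f$ be the disjunction of

- all conjunctions of $d$ address variables;
- the term $x_v$, for each $v$ of weight $d-1$ that is not good;
- the terms $x_v\wedge x_j$ for $j\in J$, where $v$ is good and $C_{v,J}$ is one chosen missed subcube.

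Then $f$ errs exactly on the chosen subcubes, so it is consistent. By (6) and (7), its expected error is at least
$$\frac1{2e}\cdot\frac37\binom{k-1}{d-1}\cdot\frac{k}{8d}\cdot\frac1{144M_k}.$$
Finally, $\binom{k-1}{d-1}k/d=\binom kd$ and $M_k\le2m/\ln n$. ∎

We next locate the sample size at which generalization begins. When $\ln n=e^{o(d)}$, the following theorem places it at $\beta^{d+o(d)}$. This is $4^{d+o(d)}$ for uniform examples, and $\beta$ is about $e/p$ for small $p$.

**Theorem 8** *Fix $p$ and $\epsilon\in(0,1)$, and let $d\to\infty$ with $n\ge d/p$.*

*(a) If $m\ge\beta^{(1+\epsilon)d}\ln n$, the largest error of a consistent width $d$ list tends to 0 in probability, uniformly over $p$-noisy distributions.*

*(b) If $m\le\beta^{(1-\epsilon)d}$, there are $p$-noisy distributions, labelled by width $d$ DNF, for which the largest error of a consistent monotone width $d$ DNF tends to 1 in probability.*

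**Proof:** (a) Take $M=m/\ln n$. By (5),
$$K/M\le\big(\beta^{(1+\epsilon)(1-\theta)}\lambda_\theta\big)^{-d}.$$
As $\theta\to1$, we have $\ln\lambda_\theta=-(1-\theta)\ln\beta+o(1-\theta)$. So a fixed $\theta$ just below 1 makes $K/M$ exponentially small in $d$. Theorem 2 bounds the error by $(1+4d)K/M+\ln(1/\delta)/m$.

(b) Let $x\sim\mu_0$, $s=\lceil d^{2/3}\rceil$ and $a=\lfloor(d-s)/p\rfloor$. Label $x$ positive if its address has weight at least $d-2s$. Call an address *typical* if its weight is in $[d-2s,d)$. By Chebyshev's inequality, typical addresses have total probability $1-o(1)$.

Let $f$ consist of all conjunctions of $d$ address variables, together with $x_v$ for each typical address $v$ in $S$. This formula is consistent. It accepts a typical address $v'$ only if $S$ contains a typical address $v\le v'$. There are at most $d^{2s}$ such $v$, and each has probability at most $p^{d-2s}q^{a-d+2s}=\beta^{-d}e^{O(s)}$. So $v'$ is accepted with probability at most $m\beta^{-d}e^{O(s\ln d)}=o(1)$. The expected error of $f$ therefore tends to 1. ∎

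For classifiers that are not consistent, the relevant constant comes from $\theta=1/2$. Put
$$\gamma=\lambda_{1/2}^{-2}=(1+\sqrt q)^2/p,$$
which equals $3+2\sqrt2$ for uniform examples.

**Theorem 9** *There are universal constants $C,c>0$ with the following properties. For every $p$-noisy $\mathcal D$ and every $m$, with probability at least $1-\delta$, every width $d$ list $f$ satisfies*
$$\big|\mathbf P_{\mathcal D}[f(x)\ne y]-\mathbf P_S[f(x)\ne y]\big|\le Cd\sqrt{\frac{\gamma^d\ln n}m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$
*Conversely, if $m$ and $n$ are large enough in terms of $p$ and $d$, there is a $p$-noisy distribution for which the largest such gap over monotone width $d$ DNF has expectation at least $c\sqrt{\gamma^d/(dm)}$.*

**Proof:** We use the bracketing inequality [14, Theorem 2.14.2]. For a class of $[0,1]$-valued functions, the expected largest deviation between true and empirical means is at most a universal constant times
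$$m^{-1/2}\int_0^1\sqrt{1+\ln N_{[\,]}(\epsilon)}\,d\epsilon.$$
Here $N_{[\,]}(\epsilon)$ is the least number of brackets of $L_2(\mathcal D)$ size $\epsilon$ that cover the class.

Let $K_j=N_{\mathcal D}(2^j)$ and $\epsilon_j=(K_j/2^j)^{1/2}$. Then $\epsilon_0=1$, $\epsilon_j\downarrow0$ and $K_{j+1}\le2K_j$. A pair from Lemma 1 brackets the loss of its lists between the indicator of $\{x\notin Z,\ g(x)\ne y\}$ and that indicator plus $1_Z$. Hence $\ln N_{[\,]}(\epsilon)\le2K_j\Lambda$ for $\epsilon>\epsilon_{j+1}$. The integral is therefore at most $\sqrt{3\Lambda}\sum_{j\ge0}K_j2^{-j/2}$.

Put $\psi(\theta)=-\ln\lambda_\theta$ and $\tau=\ln(1/q)$. Then
$$\psi''(\theta)=\Big(\frac{\tau}{2\sinh(\theta\tau/2)}\Big)^2\le\theta^{-2}.$$
For $|s|\le1/4$, inequality (5) at $\theta=1/2+s$ and Taylor's theorem give
$$K_j2^{-j/2}\le\gamma^{d/2}\exp\big(s\,[\,j\ln2+d\psi'(1/2)\,]+8ds^2\big).$$
For each $j$, take $|s|=1/(4\sqrt d)$, with sign opposite to that of the bracket. The sum over $j$ is then $O(\sqrt d\,\gamma^{d/2})$. This bounds the expected deviation, and the bounded differences inequality supplies the term in $\delta$.

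For the converse, let $x\sim\mu_0$ with independent fair labels. Put $u=1-\sqrt q$ and $a=\lceil d/u\rceil$, and suppose $n\ge a$ and $m\ge M_a$. For each address $v$ of weight $d$, let $Y_v$ be the sum of the training labels at $v$. Then $\mathbf EY_v^2=m/M_a\ge1$ and $\mathbf EY_v^4\le4(m/M_a)^2$. Hölder's inequality gives $\mathbf E|Y_v|\ge\frac12\sqrt{m/M_a}$.

Let $f$ be the disjunction of those $x_v$ with $Y_v>0$. Its true error exceeds its training error by $\frac1{2m}\sum_{(x,y)\in S}yf(x)$. Examples whose address has weight other than $d$ contribute zero in expectation. So the expected gap is at least
$$\frac1{4\sqrt{mM_a}}\binom ad=\frac{\gamma^{d/2}}{4\sqrt m}\binom adu^d(1-u)^{a-d}.$$
By (4), the binomial probability here is at least $(8d)^{-1/2}\exp(-a\,\mathrm{KL}(d/a\,\|\,u))$. Finally, $a\,\mathrm{KL}(d/a\,\|\,u)\le(au-d)^2/(au(1-u))\le1$. ∎

## 5 UNIFORM EXAMPLES

For the uniform distribution, a different argument describes the transition in Theorem 8 exactly for decision lists. It applies the familiar triangular criterion for linear independence (used for teaching sets in [12], for example) on a random affine subspace. Write $\binom k{\le d}=\sum_{j\le d}\binom kj$.

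**Lemma 10** *If $x$ is uniform, then for width $d$, every integer $k\ge0$ and every $M\ge1$,*
$$\frac{N_{\mathcal D}(M)}M\le\Big(1+\frac{2^k}M\Big)\,2^{-k}\binom k{\le d}.$$

**Proof:** Fix a list, and choose a uniformly random affine map $\phi:\mathbb F_2^k\to\mathbb F_2^n$. For each cell $A_i$ met by the image, choose $v_i$ with $\phi(v_i)\in A_i$. Regard the tests as indicator functions. Over these indices, the matrix $\big(t_j(\phi(v_i))\big)$ is triangular with unit diagonal. So the corresponding functions $t_j\circ\phi$ are linearly independent. They are polynomials of degree at most $d$ on $\mathbb F_2^k$, so the image meets at most $\binom k{\le d}$ cells.

The $2^k$ points $\phi(v)$ are uniform and pairwise independent. By the second moment inequality, the image meets $A_i$ with probability at least
$$\frac{2^kP_i}{1+2^kP_i}\ge\frac{2^k\min(P_i,1/M)}{1+2^k/M}.$$
Summing over $i$ gives the result. ∎

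The proof uses only the degree of the tests. It therefore also covers conjunctions of $d$ parities, and arbitrary polynomials of degree $d$ over $\mathbb F_2$.

Let $\Phi$ denote the standard normal distribution function.

**Theorem 11** *Fix $\zeta\in\mathbb R$. Let $x$ be uniform, and let $d\to\infty$ with $n\ge3d$, $\ln\ln n=o(\sqrt d)$ and*
$$\log_2m=2d+\zeta\sqrt{2d}+o(\sqrt d).$$
*For any distribution of the labels, with probability tending to 1, every consistent width $d$ list has error at most $\Phi(-\zeta)+o(1)$. If all labels are $+1$, then for every sample some consistent width $d$ list has error at least $\Phi(-\zeta)-o(1)$.*

**Proof:** Whenever $k=\log_2m+o(\sqrt d)$, the central limit theorem gives $2^{-k}\binom k{\le d}\to\Phi(-\zeta)$. The same holds with $d-1$ in place of $d$.

For the upper bound, take $M=m/(d^2\ln n)$ and $k=\lfloor\log_2(M/d)\rfloor$. Lemma 10 gives $K/M\le\Phi(-\zeta)+o(1)$. Since $K\le M$, we also have $K\Lambda/m\le4/d$. Now apply Theorem 2 with $\delta=1/d$.

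For the lower bound, use addresses of length $a=\lceil\log_2(md)\rceil$, which is at most $n$ for large $d$. List the terms $x_v$ of weight at most $d$ in decreasing order of weight. An address of weight below $d$ is caught by its own term. Every other address is caught by a term of weight $d$. Give $x_v$ the label $-1$ exactly when $v$ has weight below $d$ and does not occur in $S$. This list is consistent, and its error is at least
$$2^{-a}\binom a{\le d-1}-m2^{-a}=\Phi(-\zeta)-o(1).\qquad∎$$

## 6 CONCLUSIONS

Golea *et al.* suggested that a formula is simple when a few terms cover most of the examples. Once the attributes contain a little randomness, this holds for every formula of bounded width and every ordering of its terms. The extremal example is the list that finds the first $d$ ones. It determines the sample size $\beta^d$ at which generalization begins, the effective size $\binom kd$ for consistent formulae, and the constant $\gamma^d$ for inconsistent ones.

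Some gaps remain. Theorems 6 and 7 differ by a factor of order $d^{3/2}$. The limit in Theorem 11 is proved only for decision lists with $p=1/2$, and for DNF we have only its upper half. Our lower bounds concern the worst classifier that fits the data, so a carefully chosen one may do somewhat better.
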